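# Sharp discretisation thresholds for the Hill estimator on almost all equidistant grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many equidistant observation points the Hill estimator needs when it is applied to heavy-tailed $L^p$-norms, $p<\infty$, of $H$-Hölder processes with a heavy-tailed Hölder constant. The known conditions rest on the worst-case error $m^{-H}$ of a grid with $m$ points. We show that, for each process and all $m$ outside a set of density zero, consistency is governed by an explicit larger exponent $\theta\in(H,2H]$. The exponent is sharp: for a single process, the estimator converges to a wrong limit along every sequence of grids whose growth exponent is below the resulting threshold. For polynomial intermediate sequences we also obtain a lower bound on the grid size needed for asymptotic normality of the Hill and extreme quantile estimators. Its exponent is attained by almost all grids unless $H$ lies strictly between $1/2$ and $1/p$. In particular, it is attained for every $H$ when $p=2$.

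**Keywords:** Hill estimator, Extreme quantile estimation, Functional data analysis, Riemann sums, Farey fractions

**AMS subject classification:** 62G32, 60G70, 65D32

## 1. Introduction

Extremes of random curves are often summarised by the tail of a norm, and the norm has to be computed from a finite grid. Pere, Avelin, Garino, Ilmonen and Viitasaari [11] quantified the effect of this step. Suppose that $n$ independent copies of a process $Y$ are recorded at the points $j/m$, that $X=\|Y\|_p$ has extreme value index $\gamma$, and that $|Y(x)-Y(y)|\le V|x-y|^H$, where $V$ has index $\gamma'\ge\gamma$. Their conditions for consistency and asymptotic normality of the Hill estimator based on $k$ upper order statistics are, respectively,

$$m^{-H}\frac{U_V(n)}{U_X(n/k)}\to0\qquad\text{and}\qquad\sqrt k\,m^{-H}\frac{U_V(n)}{U_X(n/k)}\to0,\tag{1}$$

where $U_X$ and $U_V$ are the tail quantile functions. The revised version [12] has the same conditions for this grid.

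We ask how far (1) can be relaxed for finite $p$ when the estimators, the grid and the assumptions are left unchanged. The factor $m^{-H}$ is the exact order of the worst-case error on one grid. However, the process stays fixed as $m$ grows, and it turns out that one process cannot be worst for most grids at once. Set

$$\kappa=\gamma'+Hp\gamma,\qquad\theta=H+\min\{H,\,1/p,\,\kappa\}.\tag{2}$$

We prove that, at the level of exponents, the threshold for consistency is $m^\theta=(n/k)^{\gamma'-\gamma}$ for almost all $m$. For exceptional $m$ it can be as large as $m^H=(n/k)^{\gamma'-\gamma}$. Thus, when $H\le\min\{1/p,\kappa\}$, a typical grid of $m$ points gives the guarantee that a worst-case grid gives with $m^2$ points. One process shows that neither threshold can be lowered. For $k=\lfloor n^\lambda\rfloor$, and $H$ not strictly between $1/2$ and $1/p$, we also find the critical exponent for asymptotic normality on almost all grids.

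Among related work in extreme value theory, [3] treats interpolation of discretely sampled processes and [9] treats the Hill estimator under measurement errors. The dependence of Riemann sums on the arithmetic of $m$ is classical [8, 13]. Averaging a quadrature error over the number of nodes is an idea of Bakhvalov [1]. It was developed in [10], where rules with a random prime number of nodes nearly attain the rate $m^{-\alpha-1/2}$ in periodic Sobolev spaces of smoothness $\alpha$, with an additional random shift when $\alpha\le1/2$. Our Lemma 1 is a version of this idea, proved by a standard estimate for sums of greatest common divisors (cf. [5]). Our grids are not shifted, and we must also control the rare paths of small norm that appear extreme on a particular grid. These paths produce the term $\kappa$ in (2).

Section 2 contains the notation and two deterministic estimates for Riemann sums. The thresholds are stated in Section 3. All proofs are in the appendices.

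## 2. General framework

Throughout, $1\le p<\infty$, $0<H\le1$ and $0<\gamma\le\gamma'$ are fixed. For $f:[0,1]\to\mathbb R$ we write

$$[f]=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^H},\qquad\|f\|_{p,m}=\Big(\frac1m\sum_{j=0}^{m-1}|f(j/m)|^p\Big)^{1/p}.$$

Minkowski's inequality gives $\big|\|f\|_{p,m}-\|f\|_p\big|\le[f]m^{-H}$. The tail quantile function of a distribution $F$ is $U(t)=F^{\leftarrow}(1-1/t)$.

**Definition 1** (Regular variation)**.** *We write $X\in RV_\gamma$ if $U(tx)/U(t)\to x^\gamma$ for all $x>0$, as $t\to\infty$. We write $X\in2RV_{\gamma,\rho}$, $\rho\le0$, if there is a function $A(t)\to0$ of constant sign such that*

$$\frac{U(tx)/U(t)-x^\gamma}{A(t)}\to x^\gamma\int_1^xy^{\rho-1}\,\mathrm dy,\qquad x>0.$$

**Definition 2** (Admissible process)**.** *A process $Y$ on $[0,1]$ is admissible if $X=\|Y\|_p\in RV_\gamma$ and $[Y]\le V$ for some $V\in RV_{\gamma'}$.*

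These are the assumptions of [11, Theorem 2] with a Hölder modulus of continuity. Let $Y_1,\dots,Y_n$ be i.i.d. copies of $Y$, and put $X_i=\|Y_i\|_p$ and $\hat X_i=\|Y_i\|_{p,m}$, where $m=m_n$. We always assume that $k=k_n\to\infty$ and $k/n\to0$. With order statistics $\hat X_{1,n}\le\dots\le\hat X_{n,n}$, the estimators of $\gamma$ and $x_q=U(1/q)$ are

$$\hat\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{\hat X_{n-i,n}}{\hat X_{n-k,n}},\qquad\hat x_q=\hat X_{n-k,n}\,d_n^{\hat\gamma_n},\qquad d_n=\frac k{nq}.$$

Here $q=q_n$ satisfies $nq=o(k)$ and $\log(nq)=o(\sqrt k)$. The same estimators computed from the $X_i$ are denoted by $\tilde\gamma_n$ and $\tilde x_q$.

We use the following facts from [2, Theorems 3.2.2, 3.2.5 and 4.3.8]. If $X\in RV_\gamma$, then $\tilde\gamma_n\xrightarrow{\mathbb P}\gamma$. If $X\in2RV_{\gamma,\rho}$ and $\sqrt kA(n/k)\to b\in\mathbb R$, then $\sqrt k(\tilde\gamma_n-\gamma)\xrightarrow{d}\Gamma\sim N(b/(1-\rho),\gamma^2)$. If also $\rho<0$, then $\sqrt k(\tilde x_q/x_q-1)/\log d_n\xrightarrow{d}\Gamma$.

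Let $I_M=\{M,\dots,2M-1\}$ and $s=\max\{p,1/H\}$. Our first estimate counts the grids on which a function has an error comparable to a level $u$, which may be much larger than its norm.

**Proposition 1.** *For $\eta\in(0,1)$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds. Let $M\ge1$, $[f]<\infty$, $u>0$ and $\|f\|_p\le u$, and put $w=[f]\,\|f\|_p^{Hp}\,u^{-1-Hp}M^{-H}$. Then*

$$\#\big\{m\in I_M:\big|\|f\|_{p,m}-\|f\|_p\big|>\eta u\big\}\le CM^\varepsilon w^s\,\mathbb 1\{w\ge c\}.$$

The second estimate concerns small relative errors. It requires

$$(H-1/2)(H-1/p)\ge0.\tag{3}$$

**Proposition 2.** *Assume (3) and let $\varepsilon>0$. There is $C>0$ such that, whenever $\|f\|_p=1$, $[f]\le L$ and $L,M\ge1$,*

$$\frac1M\sum_{m\in I_M}\min\big\{1,\big|\|f\|_{p,m}-1\big|\big\}\le CM^\varepsilon\Phi,\qquad\Phi=\frac L{M^{2H}}+\frac{L^{1/(H+1/p)}}M.$$

## 3. Thresholds for regularly varying $L^p$-norms

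We begin with consistency. Recall $\kappa$ and $\theta$ from (2).

**Theorem 1.** *Let $\alpha_n=\log m_n/\log(n/k)$.*

1. *For every admissible $Y$ we have $\hat\gamma_n\xrightarrow{\mathbb P}\gamma$ if $\liminf\alpha_n>(\gamma'-\gamma)/H$.*

2. *For every admissible $Y$ there is a set $\mathcal M\subset\mathbb N$ of natural density one, not depending on $(k_n)$, such that $\hat\gamma_n\xrightarrow{\mathbb P}\gamma$ if $m_n\in\mathcal M$ and $\liminf\alpha_n>(\gamma'-\gamma)/\theta$.*

3. *Let $\gamma'>\gamma$. There is an admissible $Y$, with $X$ and $V$ exactly Pareto distributed, such that*
$$\hat\gamma_n\xrightarrow{\mathbb P}\gamma^*=\frac{\gamma'+Hp\gamma}{1+Hp}>\gamma$$
*for all sequences $(k_n)$ and $(m_n)$ with $\limsup\alpha_n<(\gamma'-\gamma)/\theta$. If the $m_n$ are powers of two, this holds as soon as $\limsup\alpha_n<(\gamma'-\gamma)/H$.*

**Remark 1.** Each of the three values of $\theta$ comes from one type of path in the example of Part 3. Spikes at all fractions with denominator at most $m$ are seen by every grid of size at most $m$. There are about $m^2$ of them, which gives $2H$. A single spike at the origin gives $H+1/p$. Spikes with period $1/m$, present in a proportion of about $1/m$ of the paths, give $H+\kappa$.

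We turn to asymptotic normality. Let $k=\lfloor n^\lambda\rfloor$ with $0<\lambda<1$, put $\nu=(1-\lambda)(\gamma'-\gamma)$, and let $\mu^*=\max\{\mu_1,\mu_2,\mu_3\}$, where

$$\mu_1=\frac{\nu+\lambda(1+\gamma')/2}{2H},\qquad\mu_2=\frac\lambda2+\frac{\nu+\lambda\gamma'/2}{H+1/p},\qquad\mu_3=\frac{\nu+\lambda\kappa/2}{H+\kappa}.$$

**Theorem 2.** *Let $k=\lfloor n^\lambda\rfloor$ and $M=\lfloor n^\mu\rfloor$ with $\mu>0$, and consider*

$$\sqrt k(\hat\gamma_n-\gamma)\qquad\text{and}\qquad\frac{\sqrt k}{\log d_n}\Big(\frac{\hat x_q}{x_q}-1\Big).\tag{4}$$

1. *Assume (3) and $\mu>\mu^*$. Let $Y$ be admissible, with $X\in2RV_{\gamma,\rho}$ and $\sqrt kA(n/k)\to b\in\mathbb R$. There are sets $\mathcal M_n\subset I_M$ with $|\mathcal M_n|/M\to1$ such that, for every choice of $m_n\in\mathcal M_n$, the first statistic in (4) converges in distribution to $\Gamma$. If $\rho<0$, so does the second.*

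2. *Assume $\mu<\mu^*$; condition (3) is not needed. There are an admissible $Y$, with $X\in2RV_{\gamma,\rho}$, $\rho<0$ and $\sqrt kA(n/k)\to0$, and a subsequence of sample sizes along which both statistics in (4) tend to $+\infty$ in probability, for every choice of $m_n\in I_M$.*

**Remark 2.** The second condition in (1) has critical exponent $(\nu+\lambda(\gamma'+1/2))/H$, which is always larger than $\mu^*$. For example, take $p=2$ and $H=\gamma=\gamma'=1/2$. Then (1) asks for about $k^2$ points per path, whereas the critical size for almost all grids is $k^{3/4}$.

**Remark 3.** The theorems identify critical exponents and do not cover the boundary cases. When (3) fails we prove only the lower bound in Theorem 2, and we do not claim that it is attained.

# Appendices

The positive constants $c,C$ may change from line to line. We use three facts about the divisor function $\tau$ and Euler's function $\varphi$ from [6, Chapter XVIII]: $\tau(N)=N^{o(1)}$, $\varphi(N)=N^{1-o(1)}$, and $\sum_{j\le N}\varphi(j)\ge cN^2$.

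## A. Proofs of Section 2

Functions on $[0,1)$ are extended periodically, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$. For $0<\delta\le1$ put

$$K_{m,\delta}(x)=\frac1{m\delta}\#\{j\in\mathbb Z:0\le x-j/m<\delta\}-1.$$

Then $K_{m,1/m}=K_{m,1}=0$, and

$$\langle g,K_{m,\delta}\rangle=\frac1m\sum_{j=0}^{m-1}\frac1\delta\int_{j/m}^{j/m+\delta}g-\int_0^1g.\tag{5}$$

Both propositions rest on the near orthogonality of these kernels.

**Lemma 1.** *For $\varepsilon>0$ there is $C>0$ such that, for all $M$, $\delta$ and $g\in L^2[0,1]$,*

$$\sum_{m\in I_M}\langle g,K_{m,\delta}\rangle^2\le\frac{CM^\varepsilon}{M\delta}\|g\|_2^2.$$

*Proof of Lemma 1.* The $l$th Fourier coefficient of $K_{m,\delta}$ vanishes unless $l$ is a nonzero multiple of $m$, and its modulus is at most $\min\{1,1/(|l|\delta)\}$. With $D=\operatorname{lcm}(m,m')$, Parseval's identity gives

$$|\langle K_{m,\delta},K_{m',\delta}\rangle|\le2\sum_{l\ge1}\min\{1,(lD\delta)^{-2}\}\le\frac4{D\delta}\le\frac{4\gcd(m,m')}{M^2\delta}.$$

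Moreover, $\sum_{m'<2M}\gcd(m,m')\le\sum_{d\mid m}d\cdot2M/d=2M\tau(m)$. The claim follows because the largest eigenvalue of the Gram matrix is at most its largest absolute row sum. $\square$

*Proof of Proposition 1.* Replacing $f$ by $|f|/u$, we may assume that $f\ge0$, $u=1$, $\sigma=\|f\|_p\le1$, $[f]\le L$ and $w=L\sigma^{Hp}M^{-H}$. The case $w=0$ is trivial.

Fix $a\in(0,1/2)$. For $h>0$ let $E_h=\{f>h\}$ and $\delta(h)=(ah/L)^{1/H}$, so that

$$|E_h|\le\frac{\sigma^p}{h^p},\qquad\frac{\sigma^p}{M\delta(h)}=\Big(\frac w{ah}\Big)^{1/H}.\tag{6}$$

Define

$$e_m(h)=\langle\mathbb 1_{E_h},K_{m,\min\{\delta(h),1/m\}}\rangle,\qquad\Delta_m=\int_0^\infty ph^{p-1}e_m(h)\,\mathrm dh.$$

On an interval of length at most $\delta(h)$, the function $f$ varies by at most $ah$. Hence (5) gives

$$\frac1m\#\{j:f(j/m)>(1+a)h\}\le|E_h|+e_m(h)\le\frac1m\#\{j:f(j/m)>(1-a)h\},$$

where $0\le j<m$. Integrating against $ph^{p-1}\mathrm dh$ yields

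$$(1+a)^{-p}\|f\|_{p,m}^p\le\sigma^p+\Delta_m\le(1-a)^{-p}\|f\|_{p,m}^p.$$

Since $\sigma\le1$, we can choose $a=a(\eta,p)$ so that $|\Delta_m|\le3a$ implies $|\|f\|_{p,m}-\sigma|\le\eta$. It remains to count the $m$ with $|\Delta_m|>3a$.

As $|e_m(h)|\le1$, the levels $h\le a$ contribute at most $a^p\le a$ to $|\Delta_m|$. We also have $|e_m(h)|\le|E_h|/(M\delta(h))$, because $e_m(h)=0$ if $\delta(h)\ge1/m$ and $|K_{m,\delta}|\le1/(m\delta)$ if $\delta\le1/m$. By (6), the levels $h\ge w/a^2$ therefore contribute at most $\sigma^p/(M\delta(w/a^2))=a^{1/H}\le a$. In particular, there is nothing to count if $w<a^3$. The claim is trivial if $w>M$.

Let $a^3\le w\le M$, and let $\Delta'_m$ be the contribution of $a<h<w/a^2$. Minkowski's integral inequality, Lemma 1 and (6) give

$$\Big(\sum_{m\in I_M}|\Delta_m'|^2\Big)^{1/2}\le CM^{\varepsilon/4}\int_a^{w/a^2}\big(h^p(w/h)^{1/H}\big)^{1/2}\frac{\mathrm dh}h.$$

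The function $h^p(w/h)^{1/H}$ is monotone in $h$, so on this range it is at most $C(w^{1/H}+w^p)\le Cw^s$. The integral of $\mathrm dh/h$ is at most $C\log(2M)$. Thus $\sum_m|\Delta'_m|^2\le CM^\varepsilon w^s$, which bounds the number of $m$ with $|\Delta'_m|>a$ as required. $\square$

*Proof of Proposition 2.* We may assume that $f\ge0$ and that $\Phi$ is below a small constant. Put $\ell=L^{1/(H+1/p)}$, so that $1\le\ell\le M$ and $L\le M^2$. Each interval of length $1/\ell$ contains a point where $f\le\ell^{1/p}$. Hence

$$\sup f\le\ell^{1/p}+L\ell^{-H}=2\ell^{1/p}.$$

Let $g=f^p$ and $R_m=\|f\|_{p,m}^p$. Since $|R_m^{1/p}-1|\le|R_m-1|$, it suffices to bound the average of $|R_m-1|$.

From $2K_{m,2\delta}=K_{m,\delta}+K_{m,\delta}(\cdot-\delta)$ we obtain

$$\langle g,K_{m,\delta}-K_{m,2\delta}\rangle=\tfrac12\langle g-g(\cdot+\delta),K_{m,\delta}\rangle.$$

Let $\delta_0\le1/2$ be a power of two, and sum over the powers of two $\delta\in[\delta_0,1/2]$. The Cauchy–Schwarz inequality and Lemma 1 give

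$$\frac1M\sum_{m\in I_M}|\langle g,K_{m,\delta_0}\rangle|\le CM^{\varepsilon/2}\sum_\delta\frac{\|g-g(\cdot+\delta)\|_2}{M\sqrt\delta}.\tag{7}$$

This holds equally for any other square integrable function in place of $g$.

*Case 1: $H\ge\max\{1/2,1/p\}$.* For $x<1-\delta$ put $G=\max\{g(x),g(x+\delta)\}$. Using $1/H\le2$, $Hp\ge1$ and $G\le2^p\ell$, we get

$$|g(x)-g(x+\delta)|^2\le p^2G^2\min\{1,L\delta^HG^{-1/p}\}^2\le p^2L^{1/H}\delta\,G^{2-1/(Hp)}\le C\ell^2\delta G.$$

The interval $[1-\delta,1)$ adds at most $C\ell^2\delta$ to the integral. So $\|g-g(\cdot+\delta)\|_2\le C\ell\sqrt\delta$, and each term of the sum over $\delta$ in (7) is at most $C\ell/M$.

Take $\delta_0\in(M^{-4/H}/2,M^{-4/H}]$. The sum then has $O(\log M)$ terms. Since $[g]\le C\ell L\le CM^3$, Equation (5) shows that $|R_m-1-\langle g,K_{m,\delta_0}\rangle|\le C/M$. The claim follows.

*Case 2: $H\le\min\{1/2,1/p\}$.* Write $g=\sum_hg_h$, with $h$ running over the powers of two in $[1,4\ell^{1/p}]$, where

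$$g_1=\min\{f,1\}^p,\qquad g_h=\min\{f,h\}^p-\min\{f,h/2\}^p\quad(h\ge2).$$

We have $0\le g_h\le2^p\ell$ and $[g_h]\le ph^{p-1}L$, and $g_h$ vanishes outside a set of measure at most $(2/h)^p$. Treating $[1-\delta,1)$ separately as before, we obtain

$$\|g_h-g_h(\cdot+\delta)\|_2\le C\big(h^{p/2-1}L\delta^H+\ell\sqrt\delta\big).$$

Let $\delta_h$ be the power of two in $(h^pM^{-2}/2,h^pM^{-2}]$. As $\Phi$ is small, $\delta_h\le1/(2M)$. Apply (7) to $g_h$ with $\delta_0=\delta_h$. Since $H\le1/2$ and $Hp\le1$, each term is at most $C(h^{Hp-1}LM^{-2H}+\ell/M)\le C\Phi$. There are $O(\log^2M)$ pairs $(h,\delta)$, so the average over $m$ of $\sum_h|\langle g_h,K_{m,\delta_h}\rangle|$ is at most $CM^\varepsilon\Phi$.

Next, $L\delta_h^H\le h\Phi\le h/4$. Thus $g_h$ varies by at most $ph^p\Phi$ on $[j/m,j/m+\delta_h)$, and it vanishes there if $h\ge2$ and $f(j/m)\le h/4$. Summing over $h$ and using (5) gives

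$$|R_m-1|\le C\Phi(1+R_m)+\sum_h|\langle g_h,K_{m,\delta_h}\rangle|.$$

Finally, $1+R_m\le2+|R_m-1|$, and $C\Phi|R_m-1|$ can be absorbed into the left-hand side. $\square$

## B. Proofs of Section 3

In this appendix $t=n/k$, and $T$ is a standard Pareto variable, $\mathbb P(T>y)=1/y$ for $y\ge1$. Given a level $u=u_n$, put

$$\psi(x)=\log\max\{x,u/2\},\qquad D_n=\frac1k\sum_{i=1}^n|\psi(\hat X_i)-\psi(X_i)|.$$

Sorting two vectors does not increase their $\ell^1$-distance. Hence, if $X_{n-k,n}$ and $\hat X_{n-k,n}$ are both at least $u/2$, then

$$|\hat\gamma_n-\tilde\gamma_n|\le D_n+\big|\log(\hat X_{n-k,n}/X_{n-k,n})\big|.\tag{8}$$

We need one lemma for comparing Hill estimators and one for building examples.

**Lemma 2.** *Let $(X_i,\hat X_i)$, $i\le n$, be i.i.d. nonnegative pairs whose law may depend on $n$. Suppose that $t\,\mathbb P(X>ux)\to x^{-1/\beta}$ for some $\beta>0$ and all $x>0$. Suppose also that, for each $\eta\in(0,1/8]$,*

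$$t\,\mathbb E\Big[\log\Big(1+\frac{2|\hat X-X|}u\Big);\ |\hat X-X|>\eta\max\{X,u\}\Big]\to0.\tag{9}$$

*Then $\hat\gamma_n-\tilde\gamma_n\xrightarrow{\mathbb P}0$.*

*Proof of Lemma 2.* The difference $|\psi(\hat X)-\psi(X)|$ never exceeds the logarithm in (9). Outside the event in (9), it is at most $8\eta\,\mathbb 1\{X>u/4\}$. Thus $\mathbb ED_n\to0$.

By Chebyshev's inequality, $k^{-1}\#\{i:X_i>ux\}\xrightarrow{\mathbb P}x^{-1/\beta}$. For each $y>0$, at most $kD_n/y$ indices satisfy $|\psi(\hat X_i)-\psi(X_i)|>y$. So the same limit holds for the $\hat X_i$ when $x>1/2$. Consequently $X_{n-k,n}/u$ and $\hat X_{n-k,n}/u$ both tend to one in probability, and (8) applies. $\square$

Let $G_N=\{0,1/N,\dots,(N-1)/N\}$ and $F_N=G_1\cup\dots\cup G_N$. Then $cN^2\le|F_N|\le N^2$, and distinct points of $F_N+\mathbb Z$ are at least $N^{-2}$ apart.

**Lemma 3.** *Let $\mathcal D\subset\mathbb N$ be finite, let $\emptyset\ne S\subset\bigcup_{N\in\mathcal D}G_N$, and let $h>0$. Put $\delta=(p+1)/(2|S|h^p)$, and suppose that distinct points of $S+\mathbb Z$ are at least $2\delta$ apart. Then*

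$$f_{S,h}(x)=h\big(1-\operatorname{dist}(x,S+\mathbb Z)/\delta\big)_+$$

*satisfies $\|f_{S,h}\|_p=1$, $[f_{S,h}]\le h^{1+Hp}|S|^H$ and, for every $m$,*

$$0\le\|f_{S,h}\|_{p,m}^p-h^p\frac{|S\cap G_m|}m\le\frac{p+1}{|S|}\sum_{N\in\mathcal D}N.\tag{10}$$

*Proof of Lemma 3.* The spikes are disjoint, so $\|f_{S,h}\|_p^p=2\delta|S|h^p/(p+1)=1$. Also $[f_{S,h}]\le h\delta^{-H}\le h^{1+Hp}|S|^H$.

Suppose that $j/m\in G_m\setminus S$ and $f_{S,h}(j/m)>0$. Then $Nj\equiv l\pmod m$ for some $N\in\mathcal D$ and some integer $l$ with $0<|l|<mN\delta$. Here $l$ is a multiple of $d=\gcd(m,N)$, which leaves at most $2mN\delta/d$ values of $l$, each with $d$ solutions $j$. These grid points therefore contribute at most $2h^p\delta\sum_{N\in\mathcal D}N$, which is the bound in (10). $\square$

*Proof of Theorem 1, Parts 1 and 2.* For $u\ge1$ and $\eta\in(0,1)$ define

$$B(m,u,\eta)=\big\{\big|\|Y\|_{p,m}-X\big|>\eta\max\{X,u\}\big\},\qquad W=\frac{VX^{Hp}}{u^{1+Hp}M^H}.$$

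Let $0<r<1/\kappa$. Hölder's inequality with exponents $\kappa/\gamma'$ and $\kappa/(Hp\gamma)$ shows that $\mathbb E(VX^{Hp})^r<\infty$. Proposition 1, applied at the level $\max\{X,u\}$, gives

$$\frac1M\sum_{m\in I_M}\mathbb 1_{B(m,u,\eta)}\le CM^\varepsilon\min\Big\{1,\frac{W^s}M\Big\}\mathbb 1\{W\ge c\}\le CM^{\varepsilon-\min\{1,r/s\}}W^r.\tag{11}$$

We have $Hr+\min\{1,r/s\}\ge r\theta$. Taking expectations, and absorbing $M^\varepsilon$ by starting from a slightly larger $r$, we obtain

$$\frac1M\sum_{m\in I_M}\mathbb P(B(m,u,\eta))\le C(u^{1+Hp}M^\theta)^{-r},\qquad 0<r<1/\kappa.\tag{12}$$

Let $\mathcal M(r,\eta)$ be the set of $m$ such that $\mathbb P(B(m,u,\eta))\le(u^{1+Hp}m^\theta)^{-r}$ for all $u\in\{1,2,4,\dots\}$. Use (12) with some $r'\in(r,1/\kappa)$, apply Markov's inequality and sum over $u$. This shows that $\mathcal M(r,\eta)$ omits a proportion $O(M^{-\theta(r'-r)})$ of $I_M$, so it has density one. By diagonalisation there is a set $\mathcal M$ of density one such that $\mathcal M\setminus\mathcal M(r,\eta)$ is finite for all rational $r$ and $\eta$.

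The events $B(m,u,\eta)$ decrease in $u$ and in $\eta$. Hence, for every $r<1/\kappa$, every $\eta$ and all large $m\in\mathcal M$,

$$\mathbb P(B(m,u,\eta))\le C(u^{1+Hp}m^{\vartheta})^{-r},\qquad u\ge1,\tag{13}$$

with $\vartheta=\theta$. Taking $M=m$ in (11) shows that $B(m,u,\eta)\subset\{W\ge c\}$. So (13) also holds for every $m$ with $\vartheta=H$.

Now let $u=U_X(t)=t^{\gamma+o(1)}$ and assume $\liminf\alpha_n>(\gamma'-\gamma)/\vartheta$. Then $m\to\infty$ and eventually $u^{1+Hp}m^\vartheta\ge t^{\kappa+c}$. For $r$ close to $1/\kappa$, (13) gives $\mathbb P(B(m,u,\eta))=O(t^{-1-c})$. Since $|\hat X-X|\le V$ and $\log(1+V)$ has all moments, Hölder's inequality yields (9). Lemma 2 and the consistency of $\tilde\gamma_n$ complete the proof. $\square$

*Proof of Theorem 1, Part 3.* Let $S$ be a random set, independent of $T$, whose values are among the sets $G_N$ and $F_N$, and which satisfies

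$$\mathbb P(S=G_N)\ge\frac c{N\log^2(2N)},\qquad\min\{\mathbb P(S=G_{2^j}),\mathbb P(S=F_{2^j})\}\ge\frac c{(j+1)^2}$$

for all $N\ge1$ and $j\ge0$. We use Lemma 3 with $\mathcal D=\{N\}$ for $G_N$ and $\mathcal D=\{1,\dots,N\}$ for $F_N$. There is a constant $h_0$ such that it applies to all these sets when $h\ge h_0$, and the right-hand side of (10) is bounded. Put

$$h=\big(T^{\gamma'-\gamma}|S|^{-H}\big)^{1/(1+Hp)},\qquad Y=\begin{cases}T^\gamma f_{S,h},&h\ge h_0,\\T^\gamma,&h<h_0.\end{cases}$$

Then $X=T^\gamma$ and $[Y]\le V=T^{\gamma'}$, so $Y$ is admissible. Define

$$X^*=T^\gamma h\Big(\frac{|S\cap G_m|}m\Big)^{1/p}=(TQ_m)^{\gamma^*},\qquad Q_m=|S|^{-H/\kappa}\Big(\frac{|S\cap G_m|}m\Big)^{(H+1/p)/\kappa}\le1.$$

By (10) when $h\ge h_0$, and trivially when $h<h_0$, we have

$$|\hat X-X^*|\le CT^\gamma.\tag{14}$$

Moreover, $X^*$ has an exact Pareto tail. With $\pi_m=\mathbb EQ_m$, we have $\mathbb P(X^*>x)=\pi_mx^{-1/\gamma^*}$ for $x\ge1$.

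To bound $\pi_m$ from below, consider in turn $S=F_{2^j}$ with $m\le2^j<2m$, $S=G_1$, and $S=G_m$. This gives

$$\pi_m\ge\frac c{\log^2(2m)}\max\big\{m^{-2H/\kappa},\,m^{-(H+1/p)/\kappa},\,m^{-(H+\kappa)/\kappa}\big\}=\frac{c\,m^{-\vartheta/\kappa}}{\log^2(2m)}$$

with $\vartheta=\theta$. If $m$ is a power of two, the event $S=G_m$ gives the final bound with $\vartheta=H$.

Set $u=(t\pi_m)^{\gamma^*}$ and assume $\limsup\alpha_n<(\gamma'-\gamma)/\vartheta$. Then

$$(u/t^\gamma)^{1+Hp}\ge c\,t^{\gamma'-\gamma}m^{-\vartheta}\log^{-2\kappa}(2m)\to\infty.$$

We apply Lemma 2 to the pairs $(X_i^*,\hat X_i)$ with $\beta=\gamma^*$. By (14), the expression in (9) is at most

$$t\,\mathbb E\big[\log(1+2CT^\gamma/u);\,CT^\gamma>\eta u\big]=O(tu^{-1/\gamma})\to0.$$

So $\hat\gamma_n$ has the same limit as the Hill estimator computed from the $X_i^*$. The variables $\max\{X^*,1\}$ and $\max\{(\pi_mT)^{\gamma^*},1\}$ have the same law, $u\to\infty$, and Hill's estimator [7] is scale invariant. The limit is therefore $\gamma^*$. $\square$

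*Proof of Theorem 2, Part 1.* Until the last step, let $m$ be uniformly distributed on $I_M$ and independent of the sample. Let $u=U_X(t)$. We call a sequence *small* if it is $O(n^{-c})$ for some $c>0$.

*Step 1: exceptional paths.* For $a>0$ put

$$v_0=(t\sqrt k)^{\gamma'}n^a,\qquad L=4v_0/u=n^{\nu+\lambda\gamma'/2+a+o(1)},$$

and let $\Phi$ be as in Proposition 2. Since $\mu>\max\{\mu_1,\mu_2\}$, we can fix $a,\varepsilon>0$ such that $\sqrt kM^\varepsilon\Phi$ is small. Call a path exceptional if $V>v_0$, or if the event

$$B_0=\{V\le v_0,\ X\le u/4,\ \hat X>u/2\}\subset B(m,u,1/4)$$

occurs. We claim that

$$t\sqrt k\,\mathbb P(\text{exceptional})\ \text{is small}.\tag{15}$$

For $\{V>v_0\}$ this follows from regular variation. For $B_0$ there are two cases.

If $\kappa\le1/s$, then $\theta=H+\kappa$, and $\mu>\mu_3$ gives $u^{1+Hp}M^\theta\ge(t\sqrt k)^\kappa n^c$. The claim follows from (12) with $r$ close to $1/\kappa$.

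If $\kappa>1/s$, take $r<1/\kappa<s$. On $\{V\le v_0,X\le u/4\}$ we have $W\le LM^{-H}$. Also $u^{1+Hp}\ge t^\kappa/L$ eventually, so $\mathbb EW^r\le Ct^{-\kappa r}(LM^{-H})^r$. The first inequality in (11) now gives

$$\mathbb P(B_0)\le CM^\varepsilon t^{-\kappa r}L^sM^{-1-Hs}\le CM^\varepsilon t^{-\kappa r}\Phi.$$

The last step holds because $L^sM^{-1-Hs}$ equals either $(LM^{-2H})^{1/H}$ or $(L^{1/(H+1/p)}/M)^{1+Hp}$. Taking $r$ close to $1/\kappa$ proves (15).

*Step 2: the sum of logarithms.* On $\{V\le v_0,X>u/4\}$ put $\Delta=\min\{1,|\hat X/X-1|\}$. On this event, Proposition 2 applied to $Y/X$ gives

$$\mathbb E[\Delta\mid Y,V]\le CM^\varepsilon\Phi.\tag{16}$$

With probability tending to one, $\max_iV_i\le n^{\gamma'+1}$, and then every summand in $D_n$ is at most $C\log n$. For a non-exceptional path the summand is zero if $X_i\le u/4$, and at most $C\Delta_i\log n$ otherwise. Since $t\,\mathbb P(X>u/4)$ is bounded, (15) and (16) give $\sqrt kD_n\xrightarrow{\mathbb P}0$.

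*Step 3: the threshold.* We adapt the counting argument of [4]. The second-order condition holds locally uniformly [2, Theorem 2.3.9]. Thus $U_X(ty)/u=y^\gamma+O(k^{-1/2})$ locally uniformly in $y>0$, with error $o(k^{-1/2})$ if $y\to1$. Since $X$ has the law of $U_X(T)$, it follows that

$$t\,\mathbb P(X>ux)=x^{-1/\gamma}+O(k^{-1/2})\tag{17}$$

locally uniformly in $x>0$, with error $o(k^{-1/2})$ if $x\to1$.

Fix $z\in\mathbb R$ and put $v=u(1+z/\sqrt k)$. Say that a path crosses if exactly one of $X$ and $\hat X$ exceeds $v$. A non-exceptional crossing path has $X>u/4$ and $\Delta\ge c\min\{1,|X-v|/u\}$. For $\beta>0$, (17) gives

$$t\sqrt k\,\mathbb P\big(|X-v|\le\beta u/\sqrt k\big)\to2\beta/\gamma.$$

Splitting $|X-v|/u$ into dyadic ranges, we also obtain from (17) that

$$t\,\mathbb E\big[\max\{1,u/|X-v|\};\ X>u/4,\ |X-v|>\beta u/\sqrt k\big]=O(\log n).$$

Combining these bounds with (15), (16) and the conditional Markov inequality, and letting $\beta\to0$, we get $t\sqrt k\,\mathbb P(\text{crossing})\to0$.

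Let $Z(z)$ and $\hat Z(z)$ be the numbers of $X_i$ and $\hat X_i$ exceeding $v$. We have shown that $\hat Z(z)-Z(z)=o_{\mathbb P}(\sqrt k)$. By (17) and Chebyshev's inequality, $\xi_n=(Z(0)-k)/\sqrt k$ is tight and $(Z(z)-Z(0))/\sqrt k\xrightarrow{\mathbb P}-z/\gamma$. So both $(Z(z)-k)/\sqrt k$ and $(\hat Z(z)-k)/\sqrt k$ equal $\xi_n-z/\gamma+o_{\mathbb P}(1)$. By monotonicity this holds uniformly for $z$ in compact sets.

We have $X_{n-k,n}\le v$ if and only if $Z(z)\le k$, and likewise for $\hat X_{n-k,n}$. Both order statistics therefore equal $u(1+(\gamma\xi_n+o_{\mathbb P}(1))/\sqrt k)$.

*Step 4: conclusion.* By (8) and Steps 2 and 3,

$$\Xi_n=\sqrt k\Big(|\hat\gamma_n-\tilde\gamma_n|+\big|\log(\hat X_{n-k,n}/X_{n-k,n})\big|\Big)\xrightarrow{\mathbb P}0.$$

Let $\mathcal M_n$ consist of those $m\in I_M$ for which

$$\mathbb E[\min\{1,\Xi_n\}\mid m]\le(\mathbb E\min\{1,\Xi_n\})^{1/2}.$$

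By Markov's inequality $|\mathcal M_n|/M\to1$, and $\Xi_n\xrightarrow{\mathbb P}0$ along every deterministic choice $m_n\in\mathcal M_n$. Along such a choice we also have $\log(\hat x_q/\tilde x_q)=o_{\mathbb P}(\log d_n/\sqrt k)$, where $\log d_n/\sqrt k\to0$. Both claims now follow from the limit theorems for $\tilde\gamma_n$ and $\tilde x_q$. $\square$

*Proof of Theorem 2, Part 2.* Let $\rho=-1/(1-\lambda)$, $U(y)=y^\gamma(1-y^\rho)$ and $X=U(T)$. Then $X\in2RV_{\gamma,\rho}$ with $A(t)=|\rho|t^\rho=O(1/n)$, and $\log U(y)=\gamma\log y+O(1/n)$ for $y\ge t/2$. Put $\zeta=n^a/\sqrt k$, where $a\in(0,\lambda/2)$ is fixed and sufficiently small.

For each large $n$ we first construct an interval $J_n$, a level $v$ and a process $Y^{(n)}$. The process has norm $U(T)$, is constant when $T\notin J_n$, and is bounded on $\{T\in J_n\}$. We shall have $\inf J_n\to\infty$,

$$\mathbb E\big([Y^{(n)}]^{1/\gamma'}\big)\to0,\tag{18}$$

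and, for every $m\in I_M$,

$$\begin{aligned}&t\,\mathbb P(\hat X>v)\le1-\zeta/3,&&t\,\mathbb P\big(\hat X>U(t(1-4\zeta))\big)\ge1+\zeta,\\&t\,\mathbb E\log_+(\hat X/v)\ge\gamma(1+\zeta/2),&&t\,\mathbb E\log_+^2(\hat X/v)\le C.\end{aligned}\tag{19}$$

*Case 1: $\mu<\max\{\mu_1,\mu_2\}$.* We find a function $f$ such that

$$\|f\|_p=1,\qquad\max_{m\in I_M}\|f\|_{p,m}\le1-3\gamma\zeta,\qquad\zeta^{\gamma'}t^{\gamma-\gamma'}[f]\to0.\tag{20}$$

If $\mu<\mu_1$, let $f$ be the normalised version of

$$1+128\gamma\zeta M^{2H}\operatorname{dist}(x,F_{2M})^H.$$

Before normalisation, this function equals one on every grid with $m\in I_M$. Its norm is at least $1+4\gamma\zeta$, because the distance is at least $1/(16M^2)$ on a set of measure at least $1/2$. Also $[f]\le C\zeta M^{2H}$. So (20) holds for small $a$.

If $\mu<\mu_2$, let $f$ be the normalised version of $(x-1+\omega)_+$, where $\omega=\min\{1,(12\gamma\zeta M)^{-1}\}$. The $p$th power of this function is convex on $\mathbb R$, so its value at $j/m$ is at most its mean over $[(j-1/2)/m,(j+1/2)/m]$. Summing over $j$ gives

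$$\|f\|_{p,m}^p\le\big(1-1/(2m\omega)\big)_+^{p+1}\le(1-3\gamma\zeta)^p.$$

Also $[f]\le C\omega^{-H-1/p}$. Again (20) holds for small $a$.

Let $J_n=(t(1-\zeta),t(1+\zeta)]$ and $v=U(t(1-\zeta))$, and set $Y^{(n)}=U(T)f$ when $T\in J_n$. Since $\mathbb P(T\in J_n)\le3\zeta/t$, (18) follows from (20). For $T\in J_n$ and large $n$ we have $\hat X\le U(t(1+\zeta))(1-3\gamma\zeta)\le v$. Hence $t\,\mathbb P(\hat X>v)=1/(1+\zeta)$ and

$$t\,\mathbb E\log_+(\hat X/v)=\frac\gamma{1+\zeta}\Big(1+\log\frac{1+\zeta}{1-\zeta}\Big)+O(1/n)=\gamma(1+\zeta)+o(\zeta).$$

The constant paths alone give $t\,\mathbb P(\hat X>U(t(1-4\zeta)))\ge1+2\zeta+o(\zeta)$. The second moment bound follows from $\hat X\le X$. This proves (19).

*Case 2: $\max\{\mu_1,\mu_2\}\le\mu<\mu_3$.* Since $\mu\ge\mu_2>\lambda/2$, the product $M\zeta$ grows as a positive power of $n$. Put $t_0=t/(M\zeta)$. From $\mu<\mu_3$ and $\nu\le\kappa(1-\lambda)$ we get $1-\lambda/2-\mu>H\mu/\kappa$. So $t_0\to\infty$ for small $a$.

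Let $N$ be uniform on $I_M$ and independent of $T$. Put

$$S=\{j/N\in G_N:\gcd(j,N)=1\},\qquad h=(N/\varphi(N))^{1/p}(e^5M\zeta)^\gamma.$$

For large $n$, Lemma 3 applies with $\mathcal D=\{N\}$ and $\delta\le1/(2N)$. Let $J_n=(t_0,2t_0]$ and $v=U(t(1+\zeta))$, and set $Y^{(n)}=U(T)f_{S,h}$ when $T\in J_n$. Then

$$\Big(\mathbb E\big([Y^{(n)}]^{1/\gamma'}\big)\Big)^{\gamma'}\le t_0^{\gamma-\gamma'}(M\zeta)^{\gamma(1+Hp)}M^Hn^{o(1)}=t^{\gamma-\gamma'}(M\zeta)^\kappa M^Hn^{o(1)}.$$

This tends to zero for small $a$ because $\mu<\mu_3$, which proves (18).

Fix $m\in I_M$ and suppose that $T\in J_n$. If $N\ne m$, then $N$ does not divide $m$, so $S\cap G_m=\emptyset$. By (10), $\hat X\le t_0^\gamma n^{o(1)}=o(v)$. If $N=m$, then $\hat X=U(T)(e^5M\zeta)^\gamma$, and $4\gamma\le\log(\hat X/v)\le6\gamma$ for large $n$. The event $\{T\in J_n,N=m\}$ has probability $\zeta/(2t)$. Therefore

$$t\,\mathbb P(\hat X>v)=\frac1{1+\zeta}+\frac\zeta2,\qquad t\,\mathbb E\log_+(\hat X/v)\ge\frac\gamma{1+\zeta}+2\gamma\zeta+O(1/n).$$

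The two other bounds in (19) hold because all paths with $T>t/2$ are constant and $\log_+(\hat X/v)\le6\gamma$ on $\{T\in J_n\}$.

*Divergence of the estimators.* Consider a sample of size $n$ from $Y^{(n)}$. Since $\zeta\sqrt k\to\infty$, Chebyshev's inequality and (19) show that, with probability tending to one uniformly in $m\in I_M$,

$$U(t(1-4\zeta))\le\hat X_{n-k,n}\le v,\qquad\hat\gamma_n\ge\frac1k\sum_{i=1}^n\log_+(\hat X_i/v)\ge\gamma(1+\zeta/4).$$

As $x_q\le(td_n)^\gamma$, on this event we also have

$$\frac{\hat x_q}{x_q}-1\ge\log\frac{\hat x_q}{x_q}\ge\frac{\gamma\zeta}4\log d_n-C\zeta.$$

Since $d_n\to\infty$, both statistics in (4) tend to $+\infty$ in probability.

*Passing to a single process.* Choose $n_1<n_2<\dots$ growing so fast that:

- the intervals $J_{n_j}$ are disjoint;
- the expectations in (18) are summable along $(n_j)$;
- $n_j\,\mathbb P(T\in\bigcup_{i>j}J_{n_i})\to0$;
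- for $i<j$, we have $\sup|Y^{(n_i)}|\le(n_j/k_{n_j})^\gamma/2$ on $\{T\in J_{n_i}\}$.

Let $Y=Y^{(n_j)}$ when $T\in J_{n_j}$, and let $Y$ be the constant $U(T)$ otherwise. Then $\mathbb E([Y]^{1/\gamma'})<\infty$, so $V=\max\{[Y],T^{\gamma'}\}$ satisfies $\mathbb P(V>x)\sim x^{-1/\gamma'}$. Thus $Y$ is admissible.

At $n=n_j$, build the samples from $Y$ and $Y^{(n_j)}$ from the same underlying variables. With probability tending to one, no observation falls in a later interval. Observations in earlier intervals have grid norms at most $t^\gamma/2<U(t(1-4\zeta))$ in both samples. The top $k+1$ grid norms of the two samples therefore coincide with probability tending to one, and the divergence holds for $Y$ along $(n_j)$. $\square$
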